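\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Separation-Free Super-Resolution by Norm Minimization is Possible for Every Algebraic Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a superposition of $R$ atoms from a continuously parameterized dictionary, given compressed measurements. Xu, Yi, Dasgupta, Cai, Jacob and Cho showed that atomic norm minimization needs the atoms to be separated, and that for complex exponentials the nuclear norm of a Hankel matrix removes this need. We prove that separation-free convex recovery is possible for every dictionary whose atoms are polynomials of degree $D$ in $p$ parameters. For each such dictionary there is a norm whose minimization recovers any given superposition, exactly and robustly, from $O((pR)^3\log(2pR)+(pR)^2\log D)$ Gaussian measurements. The bound involves no separation, coherence, sign pattern, condition number or ambient dimension. The result holds for every polynomially parameterized signal model, however singular. The norm is obtained by an existence argument. We also show that the factor $\log D$ is necessary for every convex regularizer, even when a constant number of measurements suffices for nonconvex recovery.

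As a byproduct, we show that every Lipschitz semialgebraic function is a difference of convex functions.
\end{abstract}

\section{Introduction}
Signals in imaging, spectroscopy and array processing are often modeled as
\begin{equation}\label{eq:model}
x=\sum_{i=1}^R c_i\,a(\tau_i)\in\C^N,\qquad c_i\in\C,
\end{equation}
where the atom $a(\tau)$ is the response to a source with a continuous parameter $\tau$. Super-resolution concerns the case where some of the $\tau_i$ are very close. We want to recover $x$ from $M\ll N$ linear measurements by convex optimization.

The standard method minimizes the atomic norm generated by the $a(\tau)$ \cite{CFG,TBSR,CRPW}. Extending work of Tang \cite{Tang}, Xu et al.\ \cite[Theorem 4]{Xu} proved for general continuous dictionaries that this method identifies two atoms with arbitrary signs only if they are separated. They also showed that for $a(z)=(1,z,z^2,\dots)$, Hankel nuclear norm minimization needs no separation. Their explanation is that the nuclear norm is an \emph{orthonormal} atomic norm: the singular value decomposition trades nearly parallel atoms for orthogonal ones. This remedy rests on the identity $z^{i+j}=z^iz^j$, which has no counterpart in a general dictionary.

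So the obstruction is general, while the remedy is special. This leads to the question, ``For which dictionaries does some convex program achieve separation-free recovery from compressed measurements?'' We prove that every algebraic dictionary has such a program. The number of measurements is polynomial in the number of unknown parameters and logarithmic in the degree, and it depends on nothing else. The norm is again an atomic norm. Its atoms are whole superpositions (\ref{eq:model}), suitably rescaled.

The difficulty is that the set of signals (\ref{eq:model}) is singular. Its curvature can blow up where atoms collide, where a coefficient tends to zero, and where distant atoms are nearly dependent. An argument that discretizes this set, or that uses a bound on its curvature, pays for the distance to the singularities, and so brings separation back. Our main step is a geometric theorem that has no such cost. Along the image of any polynomial map one can crease a convex function, with a Lipschitz constant bounded in terms of the degree and the dimensions alone.

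\subsection{Comparisons with related works on super-resolution and convex regularization}
Enhanced matrix completion \cite{ChenChi} recovers complex exponentials under an incoherence condition; see \cite{Wu} for recent work on fast algorithms. Cai, Qu, Xu and Ye \cite{Cai} recover them without separation from $O(R\log^2N)$ scaled Gaussian measurements. For that dictionary their result has a better dependence on $R$ than ours, and their program is semidefinite. Schiebinger, Robeva and Recht \cite{SRR} remove separation for nonnegative coefficients and particular point spread functions. For general finite dictionaries, the guarantees for $\ell_1$ synthesis assume a restricted isometry \cite{RSV}, or depend on geometric quantities attached to the signal \cite{Marz}.

Traonmilin, Gribonval and Vaiter \cite{TGV} ask for the best convex regularizer of a given model, and show that it may be sought among atomic norms with atoms in the model. Oymak et al.\ \cite{Oymak} show that natural regularizers can need far more measurements than the model has parameters. Embedding theorems such as \cite{BW} give recovery by nonconvex search, and Section~\ref{sec:lower} shows that they do not imply convex recovery. We know of no earlier bound for exact convex recovery that depends only on the number of parameters and the degree.

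Several ideas in the proofs are borrowed. Sliding the vertices of a polytope along rays to adjust their normal cones goes back to Alexandrov \cite{Alex}. The induction along fibers in Lemma~\ref{lem:A} is in the spirit of the Yomdin--Gromov lemma \cite{Gromov}. The construction in Lemma~\ref{lem:B} is an elementary form of the microlocal cut-off of Kashiwara and Schapira \cite{KS}.

\subsection{Organization of this paper}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} gives the recovery guarantees and reduces them to the geometric theorem, which is proved in Section~\ref{sec:crease}. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:dc} the byproduct. Section~\ref{sec:conclusion} concludes.

\subsection{Notations}
We identify $\C^N$ with $\R^{2N}$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $P_E$ is the orthogonal projection onto $E$. The Jacobian matrix of $\phi$ is $\phi'$. The standard Gaussian measure on a Euclidean space is $\gamma$, and expectations are over $g\sim\gamma$. The letter $C$ denotes absolute constants, which may change from line to line.

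\section{Problem statement}\label{sec:problem}
\begin{defn}
A dictionary $\{a(\tau):\tau\in\Theta\}\subset\C^N$, with $\Theta\subset\R^p$, is \emph{algebraic of degree $D$} if there is a polynomial map $\tilde a:\R^p\to\C^N$ of degree at most $D$ such that each $a(\tau)$ is a scalar multiple of $\tilde a(\tau)$.
\end{defn}
A complex parameter counts as two real ones, and so does an angle, through its sine and cosine. Examples are damped exponentials in any dimension on any set of integer positions, chirps $(z_1^jz_2^{j^2})_{j<N}$, spherical harmonics, rational kernels, and all dictionaries whose entries are trigonometric polynomials of the source location. Every linear image of an algebraic dictionary is algebraic of the same degree, whether or not the linear map is injective or well conditioned.

We observe $b=\mathcal Ax+\text{noise}$, where the noise has norm at most $\eta$. The entries of $\mathcal A\in\C^{M\times N}$ have independent standard Gaussian real and imaginary parts. For a norm $\|\cdot\|_\diamond$ on the real vector space $\C^N$, chosen without knowledge of $\mathcal A$ or $x$, we solve
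\begin{equation}\label{eq:min}
\min_z\|z\|_\diamond\qquad\text{subject to}\quad\|\mathcal Az-b\|\le\eta .
\end{equation}

The descent cone $\mathcal D(f,x)$ of a convex function $f$ is the cone generated by $\{z-x:f(z)\le f(x)\}$. Its statistical dimension \cite{ALMT} is
\[
\delta(f,x)=\E\Big(\sup_{z\in\mathcal D(f,x),\,\|z\|\le1}\ip gz\Big)^2=\E\dist^2\big(g,\mathcal D(f,x)^\circ\big),
\]
where $^\circ$ denotes the polar cone. We use Gordon's theorem in the following form.

\begin{lem}[\cite{Gordon,Tropp}]\label{lem:gordon}
Let $Z$ be a set of unit vectors in $\R^d$, with Gaussian width $w=\E\sup_{z\in Z}\ip gz$. Let $G$ be a real standard Gaussian $M\times d$ matrix. For $s>0$, with probability at least $1-e^{-s^2/2}$, we have $\inf_{z\in Z}\|Gz\|\ge\sqrt{M-1}-w-s$.
\end{lem}

\section{Performance guarantees of separation-free recovery}\label{sec:main}
\begin{theorem}\label{thm:dict}
Consider an algebraic dictionary of degree $D\ge2$ with $p$ parameters. Let $R\ge1$ and $k=(p+2)R$. There is a norm $\|\cdot\|_\diamond$, depending only on the dictionary and $R$, with the following property. If
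\[
M\ge C\,(k^3\log k+k^2\log D),
\]
then for every $x$ of the form (\ref{eq:model}), and every limit of such signals, with probability at least $1-e^{-M/32}$ all solutions $\hat x$ of (\ref{eq:min}) satisfy
\[
\|\hat x-x\|\le4\eta/\sqrt M .
\]
In particular, recovery is exact when $\eta=0$.
\end{theorem}

If any $2R$ atoms with distinct parameters are linearly independent, then a signal (\ref{eq:model}) in turn determines its active parameters. Theorem~\ref{thm:dict} follows from a statement about arbitrary polynomial models.

\begin{theorem}\label{thm:model}
Let $k,D\ge2$, and let $\phi:\R^k\to\R^d$ be a polynomial map of degree at most $D$ whose image is closed under multiplication by real scalars. Let $\Sigma$ be the closure of the image. There is a norm on $\R^d$ such that
\[
\delta(\|\cdot\|_\diamond,x)\le m:=C\,(k^3\log k+k^2\log D)\qquad\text{for all }x\in\Sigma .
\]
\end{theorem}

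The assumption on scalars costs at most one more parameter, since we can pass to $(\lambda,t)\mapsto\lambda\phi(t)$.

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Apply Theorem~\ref{thm:model} to $(c_i,\tau_i)_{i\le R}\mapsto\sum_ic_i\tilde a(\tau_i)$, which has degree at most $D+1$. The map $z\mapsto\operatorname{Re}\mathcal Az$ is a real standard Gaussian matrix. If $M\ge64m$, Lemma~\ref{lem:gordon} with $s=\sqrt M/4$ gives $\|\mathcal Az\|\ge\sqrt M\|z\|/2$ on the descent cone at $x$. This cone contains $\hat x-x$, and $\|\mathcal A(\hat x-x)\|\le2\eta$.
\end{proof}

The proof of Theorem~\ref{thm:model} uses the next two results. They are proved in Section~\ref{sec:crease} and in the Appendix, respectively. In both, $\phi:\R^k\to\R^d$ is any polynomial map of degree at most $D$, with $k,D\ge2$.

\begin{theorem}\label{thm:crease}
There is a convex function $\Phi$ on $\R^d$, with Lipschitz constant at most $\Lambda=(k^kDd)^{Ck}$, that has the following property. Whenever $\phi'(t)$ has rank $k$, there is a vector $w$ such that
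\[
\Phi(\phi(t)+z)\ge\Phi(\phi(t))+\ip wz+\dist\big(z,\operatorname{range}\phi'(t)\big)\qquad\text{for all }z\in\R^d .
\]
\end{theorem}

\begin{lem}\label{lem:proj}
There is a subspace $E$ of dimension $d_0\le21k$ such that $\|z\|\le\kappa\|P_Ez\|$, with $\kappa=(dD)^C$, for every $z=\phi(\tilde t)-\phi(t)-\phi'(t)u$ with $t,\tilde t,u\in\R^k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
We may assume that $\Sigma$ spans $\R^d$. Indeed, a norm on its span $V$ extends to $\|P_Vz\|_\diamond+\lambda\|P_{V^\perp}z\|$. At nonzero points of $V$ this adds a ball of radius $\lambda$ in $V^\perp$ to the subdifferential. The distance from $g$ to the new polar cone therefore exceeds that from $P_Vg$ to the old one by $O(\|g\|/\lambda)$, uniformly in the point, and we take $\lambda$ large. Counting monomials now gives $d\le(D+1)^k$. We may also assume $d>m$, since otherwise any norm works.

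For a compact set $F$ and $x\in F$, put
\[
\cN_F(x)=\{g:\ip g{y-x}\le0\ \text{for all }y\in F\},\qquad\delta_F(x)=\E\dist^2(g,\cN_F(x)).
\]
For finite $F$ these cones cover $\R^d$ and overlap in null sets. We need two continuity facts.
\begin{itemize}
\item[(S1)] If $F_n\to F$ in Hausdorff distance and $F_n\ni x_n\to x$, then $\delta_F(x)\le\liminf\delta_{F_n}(x_n)$. Indeed, limits of normal vectors are normal vectors, and Fatou's lemma applies.
\item[(S2)] Let $F$ be finite and $\gamma(\cN_F(x))>0$. Under small motions of the points of $F$, $\delta_F(x)$ is continuous and $\gamma(\cN_F(x))$ is lower semicontinuous. Indeed, an interior point of the cone satisfies the inequalities with $y\ne x$ strictly, so it stays in the cone. Combine this with (S1).
\end{itemize}

\begin{lem}\label{lem:most}
There is $m_0\le C(k^3\log k+k^2\log D)$ such that, for every finite $F\subset\phi(\R^k)$,
\[
\sum_{x\in F:\ \delta_F(x)>m_0}\gamma(\cN_F(x))\le\tfrac12 .
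\]
\end{lem}

\begin{proof}
Choose a preimage $t_x$ of each $x\in F$. Replacing $\phi(t)$ by $\phi(t)+\varepsilon(t,0)$ makes every $\phi'(t_x)$ injective for small $\varepsilon\ne0$. By (S2) it suffices to treat this case; the assumption on scalars is not used in this lemma. Let $T_x$ be the range of $\phi'(t_x)$, and take $E$ from Lemma~\ref{lem:proj}. Then $P_E$ is injective on $F$ and on each $T_x$, and
\[
\dist(y-x,T_x)\le\kappa\,r(x,y),\qquad r(x,y):=\dist\big(P_E(y-x),P_ET_x\big).
\]
Apply Theorem~\ref{thm:crease} to $P_E\phi:\R^k\to E$, and add its inequalities at $P_Ex$ and $P_Ey$. This gives $w_x\in E$ with $\|w_x\|\le\Lambda=(k^kDd_0)^{Ck}$ and
\begin{equation}\label{eq:mono}
\ip{w_y-w_x}{y-x}\ge r(x,y)+r(y,x)\qquad(x,y\in F).
\end{equation}

For $h\in E^\perp$, let $B_xh\in P_ET_x$ be the vector with $\ip{B_xh}v=\ip hv$ for all $v\in T_x$. Then $\|B_x\|\le\kappa$. Put $\Pi_xg=P_Eg+B_xP_{E^\perp}g\in E$. The vector $g-\Pi_xg$ is orthogonal to $T_x$ and has norm at most $2\kappa\|g\|$, so
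\begin{equation}\label{eq:err}
|\ip{g-\Pi_xg}{y-x}|\le2\kappa^2\|g\|\,r(x,y).
\end{equation}
Let $\Omega=\{g:\|g\|\le3\sqrt d,\ \|P_Eg\|\le3\sqrt{d_0}\}$. By Markov's inequality $\gamma(\Omega)\ge3/4$. Define
\[
\Omega_x=\Omega\cap\cN_F(x),\qquad\Gamma_x=\Pi_x\Omega_x+6\kappa^2\sqrt d\,w_x\subset E .
\]
For $g\in\Omega_x$ and $\tilde g\in\Omega_y$ we have $\ip{\tilde g-g}{y-x}\ge0$. By (\ref{eq:mono}) and (\ref{eq:err}), it follows that $\ip{\tilde u-u}{P_E(y-x)}\ge0$ for all $u\in\Gamma_x$ and $\tilde u\in\Gamma_y$. So any two of the sets $\Gamma_x$ lie on opposite sides of a hyperplane of $E$. They all lie in the ball of radius $12\kappa^2\sqrt d\Lambda$. Hence
\[
\sum_{x\in F}\vol\Gamma_x\le V_0:=(24\kappa^2\sqrt d\,\Lambda)^{d_0}.
\]

The map $\Pi_x$ acts as a translation on each slice parallel to $E$. So every such slice of $\Omega_x$ has volume at most $\vol\Gamma_x$, and
\[
\gamma(\Omega_x)\le\vol(\Gamma_x)\,\pi_x,
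\]
where $\pi_x$ is the Gaussian measure of $P_{E^\perp}\Omega_x$ in $E^\perp$. The normal cones of the points with $\pi_x\le1/(4V_0)$ therefore have total measure at most $1/4+1/4$.

Talagrand's transportation inequality \cite{Tal} gives $\E\dist^2(g,A)\le2\log(1/\gamma(A))$ for every Borel set $A$. Applying it in $E^\perp$, we get for each remaining point
\[
\delta_F(x)\le2\log(4V_0)+\E\big(\|P_Eg\|+3\sqrt{d_0}\big)^2\le2\log(4V_0)+20d_0 .
\]
Since $d_0\le21k$ and $d\le(D+1)^k$, this is at most $C(k^3\log k+k^2\log D)$.
\end{proof}

We now rescale the points so that all of them have large normal cones. Choose the constant in $m$ so that $m\ge m_0+1$. Let $U=-U$ be a finite set of unit vectors in $\phi(\R^k)$. For an even function $\rho:U\to[1,9\sqrt d]$, put $F_\rho=\{\rho(u)u:u\in U\}$. Call $\rho$ admissible if
\[
\delta_{F_\rho}(\rho(u)u)\le m_0+1\qquad\text{whenever }\rho(u)<9\sqrt d .
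\]
The constant $9\sqrt d$ is admissible, and the admissible set is closed by (S1). Choose an admissible $\rho$ that minimizes $\sum_u\rho(u)$.

Suppose that $\rho(u)>1$, that the normal cone at $\rho(u)u$ has positive measure, and that $\delta_{F_\rho}(\rho(u)u)\le m_0$. Decrease $\rho(\pm u)$ slightly. By (S2), the condition still holds at $\pm u$. The convex hull shrinks, so all other normal cones grow. This contradicts minimality.

By Lemma~\ref{lem:most}, with probability at least $1/2$ the maximum of $\ip g\cdot$ over $F_\rho$ is therefore attained at a unit vector. In that event $\rho(u)|\ip gu|\le\|g\|$ for all $u$. For each fixed $u$, the event $\{|\ip gu|\ge1/4,\ \|g\|\le2\sqrt d\}$ has probability more than $1/2$. The two events intersect, so $\rho(u)\le8\sqrt d$. Thus $\delta_{F_\rho}\le m_0+1$ at every point of $F_\rho$.

Finally, take $U_1\subset U_2\subset\cdots$, with $U_1$ spanning $\R^d$ and with union dense among the unit vectors of $\Sigma$. A subsequence of the resulting sets converges in Hausdorff distance to a compact set $F\subset\Sigma$. Then $K=\conv F$ is a symmetric convex body containing $U_1$. Let $\|\cdot\|_\diamond$ be the norm with unit ball $K$. By (S1), every ray of $\Sigma$ contains a point $x\in F$ with $\delta_F(x)\le m_0+1<d$. Hence $\cN_F(x)\ne\{0\}$, so $x$ lies on the boundary of $K$, and $\cN_F(x)$ is the polar of the descent cone at $x$. Descent cones of a norm are constant along open rays, and the one at the origin is $\{0\}$. This proves the theorem.
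\end{proof}

\section{Every polynomial model lies on a crease of a convex function}\label{sec:crease}
In this section we prove Theorem~\ref{thm:crease}. To crease a convex function along the graph of $\xi$, one can start from $|z_{j+1}-\xi(z')|$ and add a convex function whose Hessian dominates that of $\xi$. To dominate a Hessian, one can use creases along the level sets of the gradient, which have one dimension fewer. We alternate these two steps. We never eliminate variables, so each step multiplies the degree only by a power of $k$.

\subsection{Costs and leaves}
Let $\mu=(\mu_v)_{v\in\R^j}$ be a family of nonnegative Borel measures on $\R^j$. Its \emph{cost} is the least Lipschitz constant of a convex function $\Phi$ such that $\partial_v^2\Phi\ge\mu_v$ for all $v$, in the sense of distributions. The cost is infinite if there is no such function. It has the following properties.
\begin{itemize}
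\item[(a)] It is monotone, subadditive and positively homogeneous.
\item[(b)] Pulling a family back by a linear surjection $\pi$ multiplies its cost by at most $\|\pi\|$.
\item[(c)] If each $\mu^n$ costs at most $\Lambda$, and $\int\varphi\,d\mu_v\le\liminf_n\int\varphi\,d\mu^n_v$ for all $v$ and all test functions $\varphi\ge0$, then $\mu$ costs at most $\Lambda$.
\item[(d)] If each $\mu^s$ costs at most $\Lambda$, then so does $\int_0^1\mu^s\,ds$.
\end{itemize}
For (b), use $\Phi\circ\pi$. Property (c) holds because the convex $\Lambda$-Lipschitz functions vanishing at $0$ form a compact convex set under locally uniform convergence. For (d), fix finitely many pairs $(v_i,\varphi_i)$. The vectors bounded above by $(\int\Phi\,\partial_{v_i}^2\varphi_i)_i$ for some such $\Phi$ form a closed convex set, which is preserved by averaging. Compactness then handles all pairs at once.

Fix $k\ge2$. A \emph{system of degree $D$} is a finite list of rational functions on $\R^k$ with a common denominator $Q$, where $Q$ and all numerators have degree at most $D$. Given members $h=(h_1,\dots,h_{k-j})$ and $y=(y_1,\dots,y_j)$ of a system, we call
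\[
W=\{t\in\R^k:\ Q(t)\ne0,\ h(t)=0,\ \det(h,y)'(t)\ne0\}
\]
a \emph{$j$-leaf}. It is a manifold on which $y$ gives local coordinates. On $W$, the symbols $\partial_i$, $\nabla$ and $dy$ refer to these coordinates. By B\'ezout's theorem, each fiber of $y:W\to\R^j$ has at most $D^k$ points.

The polynomial $J=Q^{2k}\det(h,y)'$ has degree at most $2kD$. By Cramer's rule, the derivatives $\partial_if$ of all members $f$ are quotients of polynomials of degree at most $2kD$ by $J$. Consequently each of the following operations multiplies the degree of a system by at most $Ck$, however many members it has:
\begin{itemize}
\item adjoining all first derivatives, with $QJ$ as the new denominator;
\item adjoining pairwise products and linear combinations;
\item adjoining the quotients by one member, whose zeros are then removed from $W$;
\item adjoining $\omega=(QJ)^2/(1+\|t\|^2)^{(2k+1)D+1}$.
\end{itemize}
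The sets $W\cap\{\omega\ge\varepsilon\}$, $\varepsilon>0$, are compact and exhaust $W$. Once $J$ divides the denominator, $W\cap\{f=s,\ \partial_if\ne0\}$ is a $(j-1)$-leaf, whose coordinates are $y$ with $y_i$ omitted. Each lemma below uses a bounded number of these operations in succession, and so produces systems of degree at most $k^CD$.

We estimate the costs of two kinds of families. All functions below belong to the system of the $j$-leaf $W$.

A \emph{symmetric field of length $n$} is a $j\times j$ matrix function $S=\sum_{l=1}^nq_l(\nabla f_l)^T$ that is symmetric on $W$. Here the $f_l$ are scalars and $q_l=(q_{li})_{i\le j}$. Its family of measures on $\R^j$ is
\begin{equation}\label{eq:S}
\varphi\mapsto\int_U\varphi(y)\,|v^TSv|\,dy,\qquad U=\{t\in W:\ |f_l|\le1,\ |q_{li}|\le1\ \text{for all }l,i\}.
\end{equation}
The \emph{crease} of a function $\xi$ is the family of measures on $\R^{j+1}$, indexed by $v=(v',v_{j+1})$,
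\begin{equation}\label{eq:K}
\varphi\mapsto\int_{W\cap\{\|\nabla\xi\|_\infty\le1\}}\varphi(y,\xi)\,\big(v_{j+1}-\ip{\nabla\xi}{v'}\big)^2\,dy .
\end{equation}
Let $\alpha_j(n,D)$ and $\beta_j(D)$ be the suprema of the costs of (\ref{eq:S}) and (\ref{eq:K}), over lengths at most $n$ and degrees at most $D$. By rescaling, raising the bounds $1$ to $2$ multiplies these suprema by at most $4$ and $2$, respectively. We have $\alpha_0=0$. The function $z\mapsto\sum_{t\in W}(z-\xi(t))_+$ shows that $\beta_0(D)\le D^k$.

\subsection{Dominating a symmetric field}
\begin{lem}\label{lem:A}
For $1\le j\le k$,
\[
\alpha_j(n,D)\le(nk)^C\Big(\alpha_{j-1}\big(n(k+1),k^CD\big)+\beta_{j-1}(k^CD)\Big).
\]
\end{lem}

\begin{proof}
Write $y=(y',y_j)$.

\emph{Step 1: terms of rank one.} Let $f$ be a member of the system. Consider the density $(\partial_vf)^2/\|\nabla f\|_\infty$ on $\{|f|\le1\}$, taken to be zero where $\nabla f=0$. On the part where $\|\nabla f\|_\infty=|\partial_jf|>0$, use the coordinates $(y',s)$ with $s=f$. On the leaf $\{f=s,\ \partial_jf\ne0\}$, the function $\xi=y_j$ has gradient $-(\partial_if/\partial_jf)_{i<j}$. Its entries are bounded by $1$ on this part, and
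\[
\frac{(\partial_vf)^2}{|\partial_jf|}\,dy=\big(v_j-\ip{\nabla\xi}{v'}\big)^2\,dy'\,ds .
\]
So this part is bounded by an integral of creases over $s\in[-1,1]$. The other coordinates are treated in the same way. By (a) and (d), the total cost is at most $2k\beta_{j-1}(k^CD)$.

\emph{Step 2: removing a row and a column.} Split $U$ according to which $|\partial_if_l|$ is largest. There are at most $nk$ parts, and $S=0$ where all these derivatives vanish. After relabeling, consider the part where $|\partial_jf_1|>0$ is largest. On the leaf $W\cap\{\partial_jf_1\ne0\}$ put
\[
P=I-\frac{e_j(\nabla f_1)^T}{\partial_jf_1},\qquad
\tilde S=P^TSP=\sum_l(P^Tq_l)\Big(\nabla f_l-\frac{\partial_jf_l}{\partial_jf_1}\nabla f_1\Big)^T .
\]
Then $\tilde S$ is a symmetric field with the same functions $f_l$, and $\tilde Se_j=0$. On our part, its coefficient vectors have entries bounded by $2n$. Because $S$ is symmetric,
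\[
v^TSv-v^T\tilde Sv=(v-Pv)^TS(v+Pv)
=\frac{\partial_vf_1}{\partial_jf_1}\sum_lq_{lj}\Big(2\partial_vf_l-\frac{\partial_jf_l}{\partial_jf_1}\partial_vf_1\Big).
\]
On our part, this is at most $3n\sum_l(\partial_vf_l)^2/\|\nabla f_l\|_\infty$ in absolute value, and Step 1 applies. After dividing $\tilde S$ by $2n$, it remains to treat fields with $Se_j=0$ on the whole leaf.

\emph{Step 3: fields with $Se_j=0$.} Now $v^TSv$ involves only $v_1,\dots,v_{j-1}$. For $i<j$ we have the identities of $1$-forms
\begin{align}
\sum_{r<j}S_{ir}\,dy_r&=\sum_lq_{li}\,df_l,\label{eq:form1}\\
\sum_{r<j}\partial_jS_{ir}\,dy_r&=\sum_l\big(\partial_jq_{li}\,df_l-\partial_jf_l\,dq_{li}\big).\label{eq:form2}
\end{align}
To get (\ref{eq:form2}), subtract $\partial_rS_{ij}=0$ from $\partial_jS_{ir}$; the second derivatives of the $f_l$ cancel. Both identities can be restricted to any $(j-1)$-leaf in $W$ with coordinates $y'$, and the coefficients on the left do not change. So on every such leaf, the upper left blocks of $S$ and of $\partial_jS$ are symmetric fields of length at most $n(k+1)$. No bound on the slope of that leaf is needed.

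Let $\mathcal F$ be the list of all $f_l$ and $q_{li}$. For $c\in(1,2)$ and $\varepsilon>0$, the set
\[
U'=\{t\in W:\ \omega\ge\varepsilon,\ |\sigma|\le c\ \text{for all }\sigma\in\mathcal F\}
\]
is compact. Its \emph{walls} are the $(j-1)$-leaves $\{\sigma=\pm c,\ \partial_j\sigma\ne0\}$ and $\{\omega=\varepsilon,\ \partial_j\omega\ne0\}$.

Fix a value of $y'$. Its fiber in $W$ is a curve, and $y_j$ is strictly monotone on each component. The fiber in $U'$ is therefore a finite union of compact arcs, possibly points, each containing at most one point with a given $y_j$. Apply Sard's theorem to the maps $(y',\sigma)$ and $(y',\omega)$. For almost every $(c,\varepsilon)$, and then almost every $y'$, the endpoints of these arcs lie on walls. Integrating along each arc from its first endpoint gives, for every $y_j$,
\begin{equation}\label{eq:arc}
\sum_{t\in U'\text{ over }(y',y_j)}|v^TSv|
\ \le\sum_{\text{wall points of }U'\text{ over }y'}|v^TSv|
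\ +\int_{\text{fiber of }y'\text{ in }U'}|v^T\partial_jS\,v|\,dy_j .
\end{equation}
The right side does not depend on $y_j$. By (b), it suffices to bound its cost on $\R^{j-1}$.

By (\ref{eq:form1}), each wall contributes at most $4\alpha_{j-1}(n,k^CD)$. Split the integral according to which $\sigma\in\mathcal F$ has the largest $|\partial_j\sigma|$. Where all of these vanish, so does $\partial_jS$, by (\ref{eq:form2}). On the part belonging to $\sigma$, change variables from $y_j$ to $s=\sigma\in[-2,2]$. For each $s$ we get the field $\partial_jS/\partial_j\sigma$ on the leaf $\{\sigma=s,\ \partial_j\sigma\ne0\}$. By (\ref{eq:form2}), its scalar functions are the members of $\mathcal F$, which are bounded by $2$. Its coefficients are ratios $\pm\partial_j\tilde\sigma/\partial_j\sigma$ with $\tilde\sigma\in\mathcal F$, which are bounded by $1$ on this part. By (d), the part costs at most $C\alpha_{j-1}(n(k+1),k^CD)$.

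There are $O(nk)$ walls and parts, and the bounds do not depend on $\varepsilon$. Let $\varepsilon\to0$ and use (c).
\end{proof}

\subsection{Closing up a crease}
A leaf may have many sheets, and these may end or be permuted along loops. We complete it to a cycle by attaching tangent cylinders. The cylinders come from leaves of lower dimension.

\begin{lem}\label{lem:B}
For $1\le j\le k$,
\[
\beta_j(D)\le C^k\Big((k^CD)^k+\max_{i\le j}\alpha_i(k,k^CD)+\max_{i<j}\beta_i(k^CD)\Big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: general position.} Let $\varepsilon>0$ be a regular value of $\omega$ on $W$, and let $W_\varepsilon=W\cap\{\omega>\varepsilon\}$, oriented by $dy$. Replace $\xi$ by
\[
\xi+\frac{\eta_1}{\omega-\varepsilon}+\frac{\eta_2}2\|y\|^2,\qquad\eta_1,\eta_2>0,
\]
and put $\zeta=\nabla\xi$. We will bound the cost of the crease of the new $\xi$ over $W_\varepsilon\cap\{\|\zeta\|_\infty\le3/2\}$, uniformly in $\varepsilon,\eta_1,\eta_2$. The lemma then follows from (c), by letting $\eta_1,\eta_2\to0$ and then $\varepsilon\to0$.

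Since $\nabla\omega\ne0$ on the boundary of $W_\varepsilon$, we have $\|\zeta\|\to\infty$ there. So $\zeta:W_\varepsilon\to\R^j$ is proper. For almost every $\eta_2$, all principal minors of $\nabla^2\xi$ are nonzero almost everywhere. Fix such an $\eta_2$.

Let $\mathcal B=\prod_i[-c_i,c_i]$, with $c_i\in(3/2,2)$. A face of $\mathcal B$, including $\mathcal B$ itself, is given by a set $I\subset\{1,\dots,j\}$ and values $\bar\zeta_i=\pm c_i$ for $i\in I$. By Sard's theorem and the coarea formula, we can choose the $c_i$ so that, for every face, $\bar\zeta_I$ is a regular value of $\zeta_I$, and the minor $\det(\nabla^2\xi)_{II}$ is nonzero almost everywhere on $\{\zeta_I=\bar\zeta_I\}$.

\emph{Step 2: the cycle.} Let $\pi$ be the nearest point projection onto $\mathcal B$, and put
\[
\cL=\{(t,r)\in W_\varepsilon\times\R^j:\ \zeta(t)=\pi(r)\}.
\]
The space $\R^j$ is tiled by $3^j$ closed boxes, one for each face, on which $\pi$ is affine. By Step 1, zero is a regular value of $\zeta(t)-\pi(r)$ over each box and over each of its faces. So $\cL$ is a union of $3^j$ pieces, each a $j$-manifold with corners. Give them the preimage orientation. The oriented boundaries of the boxes cancel, and hence so do those of the pieces. Thus Stokes' theorem holds on $\cL$ with no boundary term. The \emph{central piece}, over $\mathcal B$ itself, is a copy of $\zeta^{-1}(\mathcal B)$. We fix the overall sign so that it is oriented by $dy$.

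On $\cL$ define
\[
u=r-\pi(r),\qquad Y=y+u,\qquad\Xi=\xi+\ip\zeta u .
\]
The map $Y:\cL\to\R^j$ is proper, because $\zeta^{-1}(\mathcal B)$ is compact. On the piece of a face $(I,\bar\zeta_I)$, the vector $u$ is supported on $I$ and $\zeta_I$ is constant. Hence $d\Xi=\sum_i\zeta_i\,dY_i$.

Up to a null set, this piece lies over the leaf
\[
W_I=\{\zeta_I=\bar\zeta_I,\ \det(\nabla^2\xi)_{II}\ne0\},
\]
which has dimension $j-|I|$ and coordinates $y_{I^c}$. On that leaf, $\xi_I=\xi-\ip{\bar\zeta_I}{y_I}$ has gradient $\zeta_{I^c}$. A point of the piece is determined by $t$ and $Y_I$, and
\begin{equation}\label{eq:cyl}
Y_{I^c}=y_{I^c}(t),\qquad\Xi=\xi_I(t)+\ip{\bar\zeta_I}{Y_I}.
\end{equation}
In particular, $Y$ is a local diffeomorphism almost everywhere on $\cL$, and almost every fiber has at most $3^k(k^CD)^k$ points.

\emph{Step 3: the function.} For a function $\psi$ on $\cL$, let $Y_\#\psi(z')$ be the sum of $\psi$ over $Y^{-1}(z')$, with signs given by the orientation. Suppose that $\psi$ is a smooth function of $(t,u)$. Stokes' theorem for the form $\varphi(Y)\,\psi\bigwedge_{l\ne i}dY_l$, with $\varphi$ a test function, gives
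\[
\partial_iY_\#\psi=Y_\#(\partial\psi/\partial Y_i)
\]
in the sense of distributions. There is no singular term, because the critical set of $Y$ is null in $\cL$.

Let $\theta$ be a smooth convex function with $0\le\theta'\le1$, and put $\Psi(z',z_{j+1})=Y_\#[\theta(z_{j+1}-\Xi)](z')$. Then
\begin{align*}
\partial_v\Psi&=Y_\#\big[\theta'(z_{j+1}-\Xi)\,(v_{j+1}-\ip\zeta{v'})\big],\\
\partial_v^2\Psi&=Y_\#\big[\theta''(z_{j+1}-\Xi)\,(v_{j+1}-\ip\zeta{v'})^2\big]
-Y_\#\Big[\theta'(z_{j+1}-\Xi)\,v'^T\frac{\partial\zeta}{\partial Y}v'\Big].
\end{align*}
The first line shows that $\Psi$ has Lipschitz constant at most $C^k(k^CD)^k$. Let $\theta$ tend uniformly to $s\mapsto s_+$, and keep the name $\Psi$ for the limit. We examine the two terms of $\partial_v^2\Psi$ piece by piece.

In the first term, the central piece gives the crease of $\xi$ over $\zeta^{-1}(\mathcal B)$, with a positive sign. This is at least the family we want. By (\ref{eq:cyl}), the contribution of any other piece is bounded in absolute value by the crease of $\xi_I$ on $W_I$, with slope bound $2$, pulled back by
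\[
(z',z_{j+1})\mapsto\big(z'_{I^c},\ z_{j+1}-\ip{\bar\zeta_I}{z'_I}\big).
\]
That family costs at most $Ck\,\beta_{j-|I|}(k^CD)$, and here $|I|\ge1$.

In the second term, $\partial\zeta/\partial Y$ is on each piece the Hessian of $\xi_I$, padded with zeros. This Hessian is the symmetric field $\sum_{i\notin I}e_i(\nabla\zeta_i)^T$ on $W_I$, and $|\zeta_i|\le2$ on the piece. So the contribution is bounded in absolute value by a family of cost at most $4\alpha_{j-|I|}(k,k^CD)$.

Add to $\Psi$ convex functions that dominate these at most $2\cdot3^k$ error families. The second derivatives of the sum are at least the desired crease. In particular the sum is convex, and its Lipschitz constant obeys the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crease}}
Start from $\beta_j(D)$, $j\le k$, and apply Lemmas~\ref{lem:A} and \ref{lem:B} repeatedly. Every chain of applications has at most $2k$ steps. Along it, lengths stay below $(k+1)^{k+1}$ and degrees below $k^{Ck}D$. Each step contributes a factor at most $k^{Ck}$. Therefore
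\begin{equation}\label{eq:beta}
\beta_j(D)\le k^{Ck^2}D^k .
\end{equation}

We next make this pointwise. Let $\xi$ be a function on a $j$-leaf. Let $\Phi$ dominate twice its crease with slope bound $2$, and have Lipschitz constant at most $4\beta_j(D)$. We claim that at every point of the leaf with $\|\nabla\xi\|_\infty\le1$,
\begin{equation}\label{eq:segment}
\partial\Phi(y,\xi)\supset w+[-1,1]\,(-\nabla\xi,1)\qquad\text{for some }w .
\end{equation}
Work on a small neighborhood of that point, where $\xi$ is a function of $y$. Taking $v=e_{j+1}$ shows that, for almost every $y$, the derivative of $\Phi(y,\cdot)$ jumps by at least $2$ at $\xi(y)$. Also, $\Phi(y,\xi(y))$ is differentiable for almost every $y$. Its gradient there equals $w'+w_{j+1}\nabla\xi$ for every subgradient $(w',w_{j+1})$ of $\Phi$. So the subdifferential is a segment parallel to $(-\nabla\xi,1)$, and (\ref{eq:segment}) holds almost everywhere. Subgradients are bounded and their graph is closed, so it holds everywhere.

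Now let $I\subset\{1,\dots,d\}$ have size $k$, and let $l\notin I$. Apply this to the $k$-leaf with coordinates $y=\phi_I$, with $\xi=\phi_l$. Regard the resulting function of $(z_I,z_l)$ as a function on $\R^d$, and let $\Phi$ be the sum over the at most $d^{k+1}$ pairs $(I,l)$. By (\ref{eq:beta}), it has the required Lipschitz constant.

Suppose that $\phi'(t)$ has rank $k$, and choose $I$ to maximize $|\det\phi_I'(t)|$. By Cramer's rule, $\|\nabla\phi_l\|_\infty\le1$ at $t$ for all $l\notin I$. Use (\ref{eq:segment}) for these pairs, and any subgradient for the others. For some $w$ we get
\[
\Phi(\phi(t)+z)\ge\Phi(\phi(t))+\ip wz+\sum_{l\notin I}\big|z_l-\ip{\nabla\phi_l}{z_I}\big| .
\]
The last sum is the $\ell_1$ distance from $z$ to the vector in the range of $\phi'(t)$ that agrees with $z$ on $I$. It is at least the Euclidean distance to that range. \qed

\section{Dependence on the degree is necessary for every convex regularizer}\label{sec:lower}
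One might hope to replace the degree by a metric quantity, such as the Gaussian width of the normalized differences of signals. This is impossible already for $R=1$.

\begin{theorem}\label{thm:lower}
For $L\ge1$, put $n=5L4^L$ and $\varepsilon=5/n^2$, and consider the dictionary
\[
a(\tau)=\big(1,\cos\tau,\sin\tau,\ \varepsilon\,c(n\tau)\big)\in\R^{L+3},\qquad c(\theta)=(\cos4^l\theta)_{l=1}^L .
\]
It is algebraic of degree $D=5L\,16^L$. The normalized nonzero vectors $\lambda a(\tau)-\tilde\lambda a(\tilde\tau)$, with $\lambda,\tilde\lambda\in\R$, have Gaussian width at most $7$. However, for every convex $f:\R^{L+3}\to\R$ there is an atom with $\delta(f,a(\tau_0))\ge L/60$.
\end{theorem}

\begin{proof}
Both $\varepsilon c(n\tau)$ and its derivative have norm at most $L^{-1/2}$. Let $H$ be the norm of the first three coordinates of $\lambda a(\tau)-\tilde\lambda a(\tilde\tau)$, where we may assume $|\tau-\tilde\tau|\le\pi$. Then $|\lambda-\tilde\lambda|\le H$ and $|\lambda||\tau-\tilde\tau|\le\pi H$. So the last $L$ coordinates have norm at most $5H/\sqrt L$, and the width is at most $\sqrt3+5$.

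Let $\tau_0$ maximize $f(a(\tau))$. Given $\theta$, choose $\tau_1\le\tau_0\le\tau_2=\tau_1+2\pi/n$ with $n\tau_1\equiv\theta\pmod{2\pi}$. Write $\tau_0=s\tau_1+(1-s)\tau_2$. By convexity,
\[
z_\theta=s\,a(\tau_1)+(1-s)\,a(\tau_2)-a(\tau_0)\in\mathcal D(f,a(\tau_0)).
\]
Its first three coordinates have norm at most $(2\pi/n)^2/8\le\varepsilon$, and the others are $\varepsilon(c(\theta)-c(n\tau_0))$. Thus $\|z_\theta\|\le3\varepsilon\sqrt L$.

For any signs $s_l$ there is a $\theta$ with $s_l\cos4^l\theta\ge1/2$ for all $l$. This follows by nested intervals, since an interval of length $8\pi/3$ contains one of length $2\pi/3$ on which $s_l\cos\ge1/2$. Choose $\theta$ according to the signs of the last $L$ coordinates of $g$. Then $\E\ip g{z_\theta}\ge\varepsilon L/\sqrt{2\pi}$. Hence $\delta(f,a(\tau_0))\ge L/(18\pi)\ge L/60$.
\end{proof}

By Lemma~\ref{lem:gordon}, a constant number of Gaussian measurements determines every signal $\lambda a(\tau)$ stably. On the other hand, minimizing $f$ recovers $x\in\R^d$ with probability at most $\varrho$ when $M\le\delta(f,x)-\sqrt{8d\log(4/\varrho)}$ \cite[Theorem II]{ALMT}. So for large $L$, every convex regularizer needs $\Omega(L)=\Omega(\log D)$ measurements, a fixed fraction of the ambient dimension. Thus Theorem~\ref{thm:dict} has the correct order in $D$ for fixed $R$ and $p\ge2$, and no bound in terms of $R$ and $p$ alone holds for real-analytic dictionaries.

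\section{Lipschitz semialgebraic functions are differences of convex functions}\label{sec:dc}
The crease bound has a consequence in convex analysis that we have not seen stated elsewhere. The passage from a crease to a difference of convex functions follows Zaj\'i\v cek \cite{Zaj}.

\begin{theorem}
Every Lipschitz semialgebraic function $f:\R^j\to\R$ is a difference of two convex functions.
\end{theorem}

\begin{proof}
Assume that $f$ is $1$-Lipschitz. Its graph lies in the zero set of a nonzero squarefree polynomial $h(y,z)$. The resultant of $h$ and $\partial_zh$ with respect to $z$ is a nonzero polynomial in $y$. Off its zero set, the graph is an open part of the $j$-leaf defined by $h$ in $k=j+1$ variables. Apply (\ref{eq:segment}) with $\xi=z$. We get a convex Lipschitz function $\Phi$ such that the subdifferential of $\Phi(y,\cdot)$ at $f(y)$ has length at least $2$. This holds for a dense set of $y$, and hence for all $y$.

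For an integer $s$, the function $\Phi_s(y)=\inf_z(\Phi(y,z)-sz)$ is either identically $-\infty$, or finite and convex. It is finite for only finitely many $s$. For each $y$, the subdifferential above contains two consecutive integers $s$ and $s+1$, and then $f(y)=\Phi_s(y)-\Phi_{s+1}(y)$. A continuous function on $\R^j$ that agrees at each point with one of finitely many differences of convex functions is itself such a difference \cite[Lemma 4.8]{VZ}.
\end{proof}

\section{Conclusions and future works}\label{sec:conclusion}
For every algebraic dictionary, a suitable norm recovers superpositions of arbitrarily close atoms from a number of measurements that is polynomial in $pR$ and logarithmic in the degree. No Hankel structure or orthonormal decomposition is required, and the logarithm of the degree cannot be removed.

The results have three limitations. First, the bound is cubic in $k$ up to a logarithm, and we do not know whether $O(k\log(kD))$ measurements always suffice. Second, the proof gives no efficient way to evaluate the norm. It would be useful to know which dictionaries admit a tractable one, as complex exponentials do. Third, the guarantee is for each signal with high probability under Gaussian measurements. We have not treated uniform recovery or structured sampling.

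\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:proj}}
Put $\ell=3k+1$, so that $6\ell\le21k$. If $d\le6\ell$, take $E=\R^d$. Otherwise, note that the real multiples of the vectors in the lemma form the image of a polynomial map in $\ell$ variables, of degree at most $D+1$. Let $z_1,\dots,z_n$ be a maximal $\varepsilon$-separated set of unit vectors in this image, with $\varepsilon<1$.

We bound $n$ by a rank argument, as in \cite{Alon}. Volume comparison gives $\log n\le3d/\varepsilon$. Let $r=\lceil12d/\varepsilon^3\rceil$. The matrix with entries
\[
\Big(\frac{1+\ip{z_i}{z_l}}2\Big)^r=\Big(1-\frac{\|z_i-z_l\|^2}4\Big)^r
\]
has unit diagonal and off-diagonal entries in $[0,1/n]$, so it is invertible. Each column lists the values, at $n$ fixed points of $\R^\ell$, of a polynomial of degree at most $r(D+1)$. Hence
\[
n\le(r(D+1)+1)^\ell\le(40dD/\varepsilon^3)^\ell .
\]

Let $G$ be a standard Gaussian $6\ell\times d$ matrix. Markov's inequality for the squared Frobenius norm gives $\|G\|\le2d$ with probability at least $3/4$. The probability that $\|Gz_i\|\le4d\varepsilon$ for some $i$ is at most
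\[
n(4d\varepsilon)^{6\ell}\le(Cd^7D\varepsilon^3)^\ell,
\]
which is less than $1/2$ for $\varepsilon=(dD)^{-C}$ with a suitable constant. So some $G$ with $\|G\|\le2d$ satisfies $\|Gz\|\ge4d\varepsilon-2d\varepsilon$ for all unit vectors $z$ in the image. Its row space $E$ then satisfies $\|P_Ez\|\ge\varepsilon$ for these vectors. \qed

\end{document}
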